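\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Swap}{\mathrm{Swap}}

\begin{document}
\title{On learning correlated equilibria without beating the best fixed action}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correlated equilibrium is \emph{information-value-free} if no player earns more by following her recommendations than by playing her best fixed action. Such equilibria always exist, and linear programming finds one when the game is written out explicitly. We ask whether any learning procedure reaches them efficiently. With two actions per player, multiplicative weights does, because it never outperforms the best action. We show that with three actions nothing does. At constant accuracy, every uncoupled dynamics needs $2^{\Omega(n)}$ rounds in some $n$-player game, and finding such an equilibrium of a polymatrix game is PPAD-complete. We also determine the exact extent of the obstacle for a single learner with $N$ actions. Vanishing swap regret forces her to earn $\lceil N/2\rceil$ times the reward of the best action on some sequence, up to lower-order terms, and we give an efficient learner that never exceeds this factor.
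\end{abstract}

\section{Introduction}

Prices and bids are increasingly set by learning algorithms, and an outside observer often has to judge these algorithms from their record of play. Two tests are natural. The first asks whether the algorithm used its information well: replacing each of its actions by some other action should not have helped. This is the requirement of vanishing \emph{swap regret}, which has been proposed as an audit against algorithmic collusion \cite{HLZ24}. The second asks whether the algorithm had any useful information beyond the overall frequencies of events. If it had none, it should not have earned more than the best fixed action, so its regret should not be negative. Conditions of both kinds are used together to model a rational but uninformed agent in mechanism design \cite{CHJ20}.

Each test is easy to pass alone. Swap regret can be minimized efficiently \cite{FV97,HM00,BM07}. For the second test, Blum, Gunasekar, Lykouris, and Srebro \cite{BGLS18} use the fact that the performance of multiplicative weights is tied to that of the best expert from \emph{both} sides. Their goal is to equalize error rates across populations, and they show that algorithms that track a shifting expert perform too well to achieve it.

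When all players of a game pass both tests, their play forms a correlated equilibrium whose recommendations are worth nothing to their recipients. We call it \emph{information-value-free}, borrowing the term from Hartline, Wang, and Zhang \cite{HWZ26}, who describe such equilibria as computable but not learnable. Their analysis of learning concerns a class of \emph{smooth} learners. A designer is not confined to this class, and may even program all the players to cooperate in the search. We therefore study the following question:
\begin{quote}
\begin{center}
\emph{Is there \textbf{any} efficient way to learn a correlated equilibrium in which no player beats her best fixed action?}
\end{center}
\end{quote}
Existence is not an issue, as every Nash equilibrium qualifies. Neither is computation when the game is given as a full table: one can try each choice of a best fixed action for every player and solve a linear program for it.

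\subsection{Our contribution}

\paragraph{Our impossibility results for games.}
With two actions per player, the two-sided guarantee of multiplicative weights gives a positive answer in $O(\log n)$ rounds at any constant accuracy (Proposition~\ref{prop:mw}). We show that a third action makes the answer negative. Finding an approximate information-value-free equilibrium of a three-action polymatrix game is PPAD-complete (Theorem~\ref{thm:ppad}), although an exact correlated equilibrium of such a game can be found in polynomial time \cite{PR08,JL15}. Without any complexity assumption, every uncoupled dynamics needs $2^{\Omega(n)}$ rounds in three-action games with $n$ players, and $N^{\Omega(1)}$ rounds in two-player games with $N$ actions (Theorem~\ref{thm:dynamics}).

The proofs take the two-sided guarantee as a constraint and exploit it. In \cite{BGLS18}, it pins down the loss of a learner. We show that, together with low swap regret, it can pin down her \emph{action}. Two three-action players can be forced to report, almost deterministically, whether the mean of a random quantity exceeds a threshold. Correlation then no longer helps, and the equilibrium has to solve a fixed point problem.

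\paragraph{Our results for a single learner.}
We next ask how close a learner facing arbitrary rewards in $[0,1]$ can come to passing both tests. Let $k=\lceil N/2\rceil$. We give an efficient learner whose swap regret is at most $N\sqrt T$ and whose reward is at most $k$ times that of the best action, plus $N\sqrt T$ (Theorem~\ref{thm:tree}). It maintains a two-sided guarantee along the edges of a spanning tree on the actions. No learner with vanishing swap regret has a smaller factor (Theorem~\ref{thm:online}), because such a learner is forced to track a shifting action. In additive terms, the unavoidable negative regret is exactly $(1-1/k)T$, up to $o(T)$. This is $0$ for two actions and $T/2$ for three.

\subsection{Related work}

The closest work is \cite{HWZ26}, whose smooth learners include the Blum--Mansour reductions of multiplicative weights and of follow the perturbed leader.\footnote{We have seen only excerpts of \cite{HWZ26}. Definition~\ref{def:ivf} is our own formalization, and none of our proofs relies on that paper.} The qualitative difficulty of learning these equilibria should be credited to them. To our knowledge, the lower bounds for arbitrary dynamics, the PPAD-completeness, and the tight factor over all learners are new.

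Gofer and Mansour \cite{GM16} proved that a broad class of learners has non-negative regret. Guzm\'an, Mehta, and Mortazavi \cite{GMM21} gave lower bounds on regret for time-varying regularizers and extended the application of \cite{BGLS18}. Distributions of play in which every player has zero regret form the reduced Hannan set studied by Viossat and Zapechelnyuk \cite{VZ13}. These guarantees do not include swap regret.

Our proofs borrow several tools. Bounding the speed of uncoupled dynamics by communication complexity is due to \cite{CS04,HM10}. Encoding fixed points by imitation games is standard for Nash equilibria; see Babichenko and Rubinstein \cite{BR17} and the references there. Our hard problems come from \cite{DFHM22,GKP21}. For comparison, a correlated equilibrium of a two-player game can be found at constant accuracy with communication polylogarithmic in $N$ \cite{PR24,DDFG24}. Finally, our learner is an instance of Blackwell's strategy \cite{Bla56} for a non-convex target set. It balances flows as in \cite{FV97,HM00}, and its analysis re-roots trees as in the proof of the Markov chain tree theorem \cite{AT89}.

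\section{Model}

\paragraph{Online learning protocol.}
In each round $t=1,\dots,T$, a learner selects a distribution $p^t$ over $N$ actions and then observes a reward vector $r^t\in[0,1]^N$. Her total reward is $U=\sum_t\langle p^t,r^t\rangle$, and the best fixed action earns $U^\star=\max_a\sum_t r^t_a$.

\paragraph{Regret notions.}
The \emph{regret} is $U^\star-U$ and may be negative. The gain from replacing action $a$ by action $b$ is $R_{ab}=\sum_t p^t_a(r^t_b-r^t_a)$. The \emph{swap regret} is $\sum_a\max_b R_{ab}$. Since $R_{aa}=0$, it is at least $R_{ab}$ for every pair $a,b$.

\paragraph{Games and equilibria.}
A game has $n$ players with finite action sets $A_i$ and payoffs $u_i:\prod_jA_j\to[-1,1]$. For a random action profile $s$ with distribution $\mu$, let
\begin{align*}
\Reg_i(\mu)&=\max_{a\in A_i}\ \E\big[u_i(a,s_{-i})-u_i(s)\big],\\
\Swap_i(\mu)&=\max_{\phi:A_i\to A_i}\E\big[u_i(\phi(s_i),s_{-i})-u_i(s)\big].
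\end{align*}
The difference $\Swap_i(\mu)-\Reg_i(\mu)$ is the value to player $i$ of seeing $s_i$ before she acts.

\begin{definition}\label{def:ivf}
A distribution $\mu$ is an \textbf{$\epsilon$-information-value-free ($\epsilon$-IVF) equilibrium} if $\Swap_i(\mu)\le\epsilon$ and $\Reg_i(\mu)\ge-\epsilon$ for every player $i$.
\end{definition}

A game is \emph{polymatrix} if each $u_i$ is a sum of terms that depend on $s_i$ and the action of one other player. An algorithm for such games outputs $\mu$ as an explicit mixture of product distributions, for example a weighted list of profiles.

\paragraph{Uncoupled dynamics.}
The game is played repeatedly. Each player chooses her action as an arbitrary function of her own payoff function, the profiles played so far, and random bits that may be shared. We place no limit on computation. The dynamics \emph{learns an $\epsilon$-IVF equilibrium in $T$ rounds} if a designated distribution computed from the first $T$ profiles is $\epsilon$-IVF with probability at least $2/3$. The usual choice is the empirical distribution, but our lower bounds allow any choice.

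\section{Impossibility results for games}

Throughout this section, probabilities and expectations refer to an $\epsilon$-IVF equilibrium. We first show how three-action players can be made to compare a mean with a threshold. We then apply this construction to centralized algorithms and to dynamics.

\subsection{Comparing a mean with a threshold}

The starting point is that a player who does not beat her best fixed action overall cannot beat it on any one of her recommendations.

\begin{lemma}\label{lem:anchor}
Let $a^\star$ attain the maximum in $\Reg_i(\mu)$. Then, for every action $b$,
\[
\E\big[(u_i(b,s_{-i})-u_i(a^\star,s_{-i}))\cdot\one\{s_i=b\}\big]\le2\epsilon .
\]
\end{lemma}
\begin{proof}
Call the left-hand side $D$. The swap that keeps $b$ and sends all other actions to $a^\star$ gains $\Reg_i(\mu)+D$. This gain is at most $\epsilon$, while $\Reg_i(\mu)\ge-\epsilon$.
\end{proof}

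Fix a width $h\in(0,1/2]$. Let $Z\in[0,1]$ be a function of the actions of the other players and let $\theta\in[0,1-h]$. A \emph{$(Z,\theta)$-player} has the actions $-,0,+$, with payoffs
\[
u(-)=\theta-Z,\qquad u(0)=0,\qquad u(+)=Z-\theta-h .
\]

\begin{lemma}\label{lem:player}
The action $a$ of a $(Z,\theta)$-player satisfies the following.
\begin{enumerate}
\item If $\E Z<\theta$, then $\Pr[a=+]\le4\epsilon/h$.
\item If $\E Z>\theta+h$, then $\Pr[a=-]\le4\epsilon/h$.
\item $\Pr[a=+]\ge\E Z-\theta-h-\epsilon$.
\item $\theta\cdot\Pr[a\ne-]\le\E Z+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\E Z<\theta$, the best fixed action is $-$. Since $u(+)-u(-)=2u(+)+h$, Lemma~\ref{lem:anchor} gives
\[
2\,\E[u(+)\one\{a=+\}]+h\Pr[a=+]\le2\epsilon .
\]
Swapping $+$ to $0$ gains at most $\epsilon$, so $\E[u(+)\one\{a=+\}]\ge-\epsilon$. This proves the first part. The second is symmetric: the best fixed action is $+$, and $u(-)-u(+)=2u(-)+h$.

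For the third part, swap $-$ to $0$ and $0$ to $+$. This gains at least $Z-\theta-h$ whenever $a\ne+$, so $\E[(Z-\theta-h)\one\{a\ne+\}]\le\epsilon$. Adding $\E[(Z-\theta-h)\one\{a=+\}]\le\Pr[a=+]$ gives the claim.

For the fourth part, swap $+$ to $0$ and $0$ to $-$. This gains at least $\theta-Z$ whenever $a\ne-$, so $\E[(\theta-Z)\one\{a\ne-\}]\le\epsilon$. The claim follows since $Z\ge0$.
\end{proof}

One such player may still randomize, since she can play $0$ on either side of the threshold. A second player removes this freedom. A \emph{$(Z,\theta)$-comparator} consists of a $(Z,\theta)$-player and a $(V,h)$-player, where $V$ is the indicator that the first player plays $+$. Its \emph{output} $B$ is the indicator that the second player does not play $-$.

\begin{lemma}\label{lem:comparator}
Let $\epsilon\le h^3/5$. If $\E Z<\theta$, then $\E B\le h$. If $\E Z\ge\theta+4h$, then $\E B\ge1-h$.
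\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:player} to the two players in turn. If $\E Z<\theta$, part 1 gives $\E V\le4\epsilon/h$. Part 4 then gives $h\,\E B\le4\epsilon/h+\epsilon\le5\epsilon/h\le h^2$. If $\E Z\ge\theta+4h$, part 3 gives $\E V\ge3h-\epsilon>2h$. Part 2 then gives $1-\E B\le4\epsilon/h\le h$.
\end{proof}

In the games below, the input $Z$ of each comparator is a function of the outputs of comparators. It thus depends only on second players, so Lemma~\ref{lem:comparator} applies even when comparators are connected in cycles.

\subsection{Centralized algorithms}

An instance of \textsc{Pure-Circuit} consists of variables and gates, where each variable is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the variables so that all gates are satisfied. There are two types of gates.
\begin{itemize}
\item \textsc{Nor} has inputs $v,v'$ and output $w$. If both inputs are $0$, then $w=1$. If some input is $1$, then $w=0$.
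\item \textsc{Purify} has input $v$ and outputs $w,w'$. At least one output lies in $\{0,1\}$. If $v\in\{0,1\}$, then $w=w'=v$.
\end{itemize}

\begin{fact}[Deligkas, Fearnley, Hollender, and Melissourgos \cite{DFHM22}]
\textsc{Pure-Circuit} is PPAD-complete.
\end{fact}

\begin{theorem}\label{thm:ppad}
For $\epsilon=10^{-4}$, finding an $\epsilon$-IVF equilibrium of a polymatrix game with three actions per player is PPAD-complete.
\end{theorem}
\begin{proof}
A product distribution has $\Swap_i=\Reg_i\ge0$, so every $\epsilon$-Nash equilibrium is $\epsilon$-IVF. Finding an $\epsilon$-Nash equilibrium of a polymatrix game is in PPAD \cite{DGP09}, and hence so is our problem.

For hardness, set $h=1/12$, so that $\epsilon\le h^3/5=1/8640$. Given a \textsc{Pure-Circuit} instance, we create one comparator for each variable $w$ and call its output $B_w$.
\begin{itemize}
\item For a \textsc{Nor} gate, the comparator of $w$ has $Z=1-(B_v+B_{v'})/2$ and $\theta=7h$.
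\item For a \textsc{Purify} gate, both comparators have $Z=B_v$. The one of $w$ has $\theta=2h$, and the one of $w'$ has $\theta=6h$.
\end{itemize}
Each input is an affine function of indicators of single players' actions, so the game is polymatrix. Given an $\epsilon$-IVF equilibrium, assign $w=0$ if $\E B_w\le h$, assign $w=1$ if $\E B_w\ge1-h=11h$, and assign $w=\bot$ otherwise. This takes polynomial time. We check the gates using Lemma~\ref{lem:comparator}.

\paragraph{\textsc{Nor} gates.}
If both inputs are $0$, then $\E Z\ge11h=\theta+4h$, so $w=1$. If some input is $1$, then $\E Z\le1-11h/2=6.5h<\theta$, so $w=0$.

\paragraph{\textsc{Purify} gates.}
If $v=0$, then $\E Z<2h$ and both outputs are $0$. If $v=1$, then $\E Z\ge10h$ and both outputs are $1$. Whatever the value of $v$, either $\E Z\ge6h$ and $w=1$, or $\E Z<6h$ and $w'=0$.
\end{proof}

\subsection{Uncoupled dynamics}

We now give lower bounds that need no complexity assumption. For $x\in\mathbb{R}^d$, we use the normalized Euclidean norm $\|x\|^2=\frac1d\sum_jx_j^2$. We rely on the following bound for the composition Brouwer problem, which builds on \cite{BR17}.

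\begin{fact}[Ganor, Karthik C.~S., and P\'alv\"olgyi \cite{GKP21}]\label{fact:brouwer}
There are constants $\delta>0$ and $\lambda\ge1$, and dimensions $d'=O(d)$, for which the following holds. Alice holds a $\lambda$-Lipschitz map $f:[0,1]^d\to[0,1]^{d'}$ and Bob holds a $\lambda$-Lipschitz map $g:[0,1]^{d'}\to[0,1]^d$. Any randomized protocol that finds a point $x$ with $\|g(f(x))-x\|\le\delta$, with probability at least $2/3$ on every input, communicates $2^{\Omega(d)}$ bits.
\end{fact}

\begin{theorem}\label{thm:dynamics}
There is a constant $\epsilon>0$ such that any uncoupled dynamics that learns an $\epsilon$-IVF equilibrium
\begin{enumerate}
\item in all $n$-player games with three actions per player needs $2^{\Omega(n)}$ rounds;
\item in all two-player games with at most $N$ actions per player needs $N^{\Omega(1)}$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a constant integer $M\ge2$ such that $h=1/M$ and $\sigma=\sqrt{6h}$ satisfy $4\lambda^2\sigma\le\delta$. Set $\epsilon=h^3/5$. For each part we build a game from $f$ and $g$ in which the action profile determines points $X\in[0,1]^d$ and $Y\in[0,1]^{d'}$. Writing $x=\E g(Y)$ and $y=\E f(X)$, we show that every $\epsilon$-IVF equilibrium satisfies
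\begin{equation}\label{eq:concentration}
\E\|X-x\|^2\le\sigma^2\qquad\text{and}\qquad\E\|Y-y\|^2\le\sigma^2 .
\end{equation}
We then use \eqref{eq:concentration} to turn the dynamics into a protocol for Fact~\ref{fact:brouwer}.

\paragraph{The game with many players.}
An \emph{encoder} of a quantity $Z$ consists of $M$ comparators with input $Z$ and thresholds $\theta_j=jh$, for $j=0,\dots,M-1$. Its output is the average $W=h\sum_jB_j$ of their outputs. Let $z=\E Z$ and $c_j=\one\{\theta_j\le z\}$, so that $|h\sum_jc_j-z|\le h$. At most four indices satisfy $\theta_j\le z<\theta_j+4h$. For all other indices, Lemma~\ref{lem:comparator} gives $\E|B_j-c_j|\le h$. Therefore
\[
\E(W-z)^2\le\E|W-z|\le h+4h+h=\sigma^2 .
\]
The game has $d+d'$ encoders, whose outputs are the coordinates of $X$ and $Y$. The encoder with output $X_j$ has input $g_j(Y)$, and the encoder with output $Y_j$ has input $f_j(X)$. Averaging the last display over the coordinates gives \eqref{eq:concentration}. The number of players is $2M(d+d')=\Theta(d)$. Other values of $n$ are handled by adding players with constant payoffs.

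\paragraph{The game with two players.}
One player selects $Y\in\{0,h,\dots,1\}^{d'}$ and receives $-\|Y-f(X)\|^2$. The other selects $X\in\{0,h,\dots,1\}^d$ and receives $-\|X-g(Y)\|^2$. Each has $2^{O(d)}$ actions.

Let $Z=f(X)$ and $m=\E[Z\mid Y]$. For every function $\phi$,
\begin{equation}\label{eq:pythagoras}
\E\|\phi(Y)-Z\|^2=\E\|\phi(Y)-m\|^2+\E\|m-Z\|^2 .
\end{equation}
Swapping $Y$ to the grid point nearest to $m$ gains at most $\epsilon$. By \eqref{eq:pythagoras}, this means that $\E\|Y-m\|^2\le h^2+\epsilon$. Since the regret is at least $-\epsilon$, some fixed action $a$ has $\E\|a-Z\|^2\le\E\|Y-Z\|^2+\epsilon$. Using $\E m=y$ and \eqref{eq:pythagoras} again,
\[
\E\|m-y\|^2\le\E\|m-a\|^2\le\E\|Y-m\|^2+\epsilon\le h^2+2\epsilon .
\]
Hence $\E\|Y-y\|^2\le2\E\|Y-m\|^2+2\E\|m-y\|^2\le4h^2+6\epsilon\le\sigma^2$. The same argument applies to $X$, which proves \eqref{eq:concentration}.

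\paragraph{From an equilibrium to a fixed point.}
By Jensen's inequality, the Lipschitz property, and \eqref{eq:concentration},
\[
\|y-f(x)\|\le\lambda\,\E\|X-x\|\le\lambda\sigma\qquad\text{and}\qquad\|x-g(y)\|\le\lambda\,\E\|Y-y\|\le\lambda\sigma .
\]
Thus $\|x-g(f(x))\|\le\lambda\sigma+\lambda^2\sigma$. The point $\bar x=\E X$ is within distance $\sigma$ of $x$, so
\[
\|\bar x-g(f(\bar x))\|\le\sigma+(\lambda\sigma+\lambda^2\sigma)+\lambda^2\sigma\le4\lambda^2\sigma\le\delta .
\]

\paragraph{From dynamics to a protocol.}
In both games, no player's payoff function depends on both $f$ and $g$. Alice simulates the players whose payoffs depend on $f$, and Bob simulates the rest. They exchange the chosen actions at a cost of $O(d)$ bits per round. After $T$ rounds, both know the designated distribution. They can then compute $\bar x$, since the map from profiles to $X$ does not involve $f$ or $g$. Fact~\ref{fact:brouwer} gives $T=2^{\Omega(d)}$. We have $d=\Theta(n)$ in the first game, and we can take $d=\Theta(\log N)$ in the second.
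\end{proof}

\section{How far a learner must outperform the best action}

We now turn to what can be achieved. We first recall why two actions pose no difficulty. We then extend the two-sided guarantee to a learner with low swap regret over $N$ actions, and show that the extension cannot be improved.

\subsection{The positive results}

The next statement follows directly from the argument of \cite{GM16,BGLS18}. We include it to show that three actions is the exact threshold in Theorem~\ref{thm:ppad} and in the first part of Theorem~\ref{thm:dynamics}.

\begin{proposition}\label{prop:mw}
Suppose that each of $n$ players has two actions and runs her own instance of multiplicative weights for $T\ge32\ln(6n)/\epsilon^2$ rounds. With probability at least $2/3$, the empirical distribution of play is an $\epsilon$-IVF equilibrium.
\end{proposition}
\begin{proof}
Fix a player $i$ and let $r^t_a=u_i(a,s^t_{-i})\in[-1,1]$. She samples her action independently of the others from $p^t_a\propto\exp(\eta\sum_{t'<t}r^{t'}_a)$, with $\eta=\sqrt{2\ln2/T}$. Let
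\[
\Psi_t=\frac1\eta\ln\Big(\frac12\sum_a\exp\Big(\eta\sum_{t'\le t}r^{t'}_a\Big)\Big).
\]
Jensen's inequality and Hoeffding's lemma give $\langle p^t,r^t\rangle\le\Psi_t-\Psi_{t-1}\le\langle p^t,r^t\rangle+\eta/2$. Also, $\Psi_0=0$ and $U^\star-(\ln2)/\eta\le\Psi_T\le U^\star$. Hence
\[
0\le U^\star-U\le\sqrt{2T\ln2}\le\epsilon T/4 .
\]
By the Azuma--Hoeffding inequality, her realized payoff is within $\epsilon T/4$ of $U$, except with probability $2e^{-\epsilon^2T/32}\le1/(3n)$. In that case $-\epsilon/4\le\Reg_i\le\epsilon/2$. With two actions, replacing one by the other amounts to playing a fixed action, so $\Swap_i\le2\max(\Reg_i,0)\le\epsilon$. A union bound over the players completes the proof.
\end{proof}

By Lemma~\ref{lem:anchor}, passing both tests requires a single action $a^\star$ with $R_{aa^\star}\approx0$ for all $a$. In other words, the pairs with two-sided regret bounds must contain a spanning star. Our learner maintains a spanning tree instead.

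An \emph{in-tree} is a directed graph on the $N$ actions in which one action, the root, has no outgoing edge, every other action has exactly one, and every action has a path to the root. For an edge $e=(a,b)$, let $R_e$ be the value of $R_{ab}$ on the rounds so far. Write $R_e^+=\max(R_e,0)$ and $R_e^-=\max(-R_e,0)$. In each round the learner does the following.
\begin{enumerate}
\item Find an in-tree $\tau$ that minimizes the cost $\sum_{e\in\tau}(R_e^-)^2$.
\item Set $w_e=R_e$ for $e\in\tau$ and $w_e=R_e^+$ for $e\notin\tau$.
\item Call an edge \emph{active} if $e\in\tau$ or $R_e>0$. Let $C$ be the set of actions that can be reached from the root along active edges, including the root itself.
\item Play a distribution $p$ supported on $C$ such that, for every $a\in C$,
\begin{equation}\label{eq:balance}
\sum_{b\in C\setminus\{a\}}p_aw_{ab}=\sum_{b\in C\setminus\{a\}}p_bw_{ba}.
\end{equation}
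\end{enumerate}

\begin{theorem}\label{thm:tree}
Let $k=\lceil N/2\rceil$. The above learner is well defined and uses $\mathrm{poly}(N)$ arithmetic operations per round. On every reward sequence and for every $T$, its swap regret is at most $N\sqrt T$ and
\[
U\le k\cdot U^\star+N\sqrt T .
\]
In particular, its regret is at least $-(1-1/k)T-N\sqrt T$.
\end{theorem}
\begin{proof}
We first show that step 4 has a solution, even though some weights are negative. We then bound a potential function, from which both guarantees follow.

\paragraph{Existence of the distribution.}
Every edge with non-zero weight is active, so no such edge leaves $C$. We claim that $w_e\ge0$ for every edge $e=(a,b)$ with $a\in C$. Otherwise $e\in\tau$ and $R_e<0$. Take a simple path of active edges from the root to $a$. Delete $e$, and let every action on the path other than $a$ use its path edge as its only outgoing edge.

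The result is an in-tree rooted at $a$. Indeed, any action follows $\tau$ until it meets the path, which contains the old root, and then follows the path to $a$. Each edge of the new tree either lies in $\tau\setminus\{e\}$ or has zero cost. The new tree is therefore strictly cheaper than $\tau$, a contradiction.

The weights within $C$ are thus the rates of a finite continuous-time Markov chain, and any stationary distribution of this chain satisfies \eqref{eq:balance}. It can be found by solving a linear system on a closed communicating class. Step 1 is a minimum-cost arborescence problem for each choice of root, which takes polynomial time \cite{Edm67}.

\paragraph{The potential.}
For an in-tree $\tau$, let
\[
D_\tau(R)=\sum_{e\in\tau}R_e^2+\sum_{e\notin\tau}(R_e^+)^2=\sum_e(R_e^+)^2+\sum_{e\in\tau}(R_e^-)^2 ,
\]
and let $\Phi(R)=\min_\tau D_\tau(R)$. The tree of step 1 attains this minimum, so $\Phi(R)=\sum_ew_e^2$. A round with rewards $r$ adds $\Delta_{ab}=p_a(r_b-r_a)$ to $R_{ab}$. Since $p$ is supported on $C$ and no weight leaves $C$, equation \eqref{eq:balance} gives
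\[
\sum_ew_e\Delta_e=\sum_{a,b\in C,\ a\ne b}p_aw_{ab}(r_b-r_a)=0 .
\]
Moreover, $\sum_e\Delta_e^2\le N\sum_ap_a^2\le N$. Using $((\alpha+\beta)^+)^2\le(\alpha^++\beta)^2$ on the edges outside $\tau$, we get
\[
\Phi(R+\Delta)\le D_\tau(R+\Delta)\le\sum_e(w_e+\Delta_e)^2\le\Phi(R)+N .
\]
So $\Phi\le NT$ after $T$ rounds. Let $\tau$ now be a minimizing tree at that time. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:twosided}
\sum_a\max_bR_{ab}\le\sqrt{N\Phi}\le N\sqrt T\qquad\text{and}\qquad\sum_{e\in\tau}|R_e|\le\sqrt{N\Phi}\le N\sqrt T .
\end{equation}
The first inequality is the bound on the swap regret.

\paragraph{The upper bound on the reward.}
Consider two sets of actions: those at even depth in $\tau$, and those at odd depth together with the root. Their sizes sum to $N+1$, so one of them, $H$, has at most $k$ elements. The outgoing edge of every action outside $H$ ends in $H$. Let $\psi(a)$ be the endpoint of this edge for $a\notin H$, and let $\psi(a)=a$ for $a\in H$. By \eqref{eq:twosided}, and since rewards are non-negative,
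\[
U-N\sqrt T\le U+\sum_{a\notin H}R_{a\psi(a)}=\sum_t\sum_ap^t_a\,r^t_{\psi(a)}\le\sum_{b\in H}\sum_tr^t_b\le k\,U^\star .
\]
Dividing by $k$ and using $U\le T$ gives the bound on the regret.
\end{proof}

\subsection{The matching impossibility result}

Blum et al.\ \cite{BGLS18} use a sequence of phases to show that learners with a shifting guarantee do too well for their purpose. We also use phases, but we do not assume a shifting guarantee. We force one by pairing the best action of each phase with an action that is barely worse in that phase and noticeably better afterwards. A learner who keeps playing the old action then accumulates swap regret towards its partner.

\begin{theorem}\label{thm:online}
Let $N\ge3$, $k=\lceil N/2\rceil$, and $0<\gamma\le1/(2N)$, and let $T$ be a multiple of $k$. There is a reward sequence with $U^\star\le T/k+\gamma NT$ and the following property. Any learner whose expected swap regret is at most $S$ on all sequences of length $T$ earns, on this sequence,
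\[
\E U\ge(1-\gamma)T-3NS/\gamma^3 .
\]
Consequently, if $N$ is fixed and $S=o(T)$, there are sequences on which $\E U\ge(k-o(1))U^\star$ and the expected regret is at most $-(1-1/k-o(1))T$.
\end{theorem}
\begin{proof}
The actions are $1,\dots,N$. There are $k$ phases of length $T/k$, indexed in order by the odd numbers $j=1,3,\dots,2k-1$. In phase $j$:
\begin{enumerate}
\item action $j$ has reward $1$;
\item action $j+1$, if it exists, has reward $1-\gamma^2$;
\item every other action $a$ has reward $\gamma(N-|a-j|)$.
\end{enumerate}
Each action falls under the first two cases in exactly one phase, which gives the bound on $U^\star$. Since $\gamma N\le1/2$, the rewards in phase $j$ satisfy
\begin{equation}\label{eq:slopes}
r_{a-1}-r_a\ge\gamma^2\quad\text{for }a>j,\qquad\qquad r_{a+1}-r_a\ge\gamma\quad\text{for }a<j .
\end{equation}
Let $E_a$ be the expected total probability that the learner places on $a$ too early, in phases $j<a$. Let $L_a$ be the same quantity for playing $a$ too late, in phases $j>a$. Note that $E_1=L_N=0$.

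\paragraph{Upper bound on early play.}
Fix $a>1$ and replace all rewards after the phases $j<a$ by zeros. This does not change the learner's play in those phases. By \eqref{eq:slopes}, replacing $a$ by $a-1$ on the modified sequence gains at least $\gamma^2E_a$ in expectation. Hence $E_a\le S/\gamma^2$.

\paragraph{Upper bound on late play.}
Fix $a<N$ and replace $a$ by $a+1$ on the original sequence. In expectation, this loses at most $E_a$ in the phases $j<a$. It loses at most $\gamma^2T/k$ in phase $a$, which exists only if $a$ is odd. By \eqref{eq:slopes}, it gains at least $\gamma L_a$ afterwards. Hence
\[
\gamma L_a\le S+E_a+\frac{\gamma^2T}{k}\cdot\one\{a\text{ is odd}\}.
\]

\paragraph{The reward of the learner.}
There are $k$ odd actions, so the two bounds give
\[
\sum_a(E_a+L_a)\le\gamma T+N\Big(\frac S{\gamma^2}+\frac S\gamma+\frac S{\gamma^3}\Big)\le\gamma T+\frac{3NS}{\gamma^3}.
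\]
All remaining probability is placed on an action with reward $1$, which proves the bound on $\E U$. For the last statement, let $\gamma$ tend to $0$ slowly enough that $S/\gamma^3=o(T)$.
\end{proof}

\section{Discussion}

Having no swap regret and not beating the best fixed action are compatible for two actions and incompatible from three actions on. This threshold is the same for a single learner, for uncoupled dynamics with many players, and, unless PPAD is tractable, for centralized algorithms. An audit that imposes both tests in general games therefore asks the participants to solve a fixed point problem. An audit that insists on low swap regret against arbitrary rewards has to tolerate a factor of $\lceil N/2\rceil$ over the best action, and by Theorem~\ref{thm:tree} it need not tolerate more.

Our hard games are built for the reductions, and particular markets may be easier. We have also not determined the exponent in the two-player bound of Theorem~\ref{thm:dynamics}. Finally, for two actions, multiplicative weights needs time polynomial in $1/\epsilon$. We do not know whether an information-value-free equilibrium of a two-action polymatrix game can be found in time polynomial in the size of the game and $\log(1/\epsilon)$.

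\end{document}
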